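\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\lr}{\mathrm{lr}}

\title{An elementary proof of the Pan--Xu--Hu inequalities for linear combinations of independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pan, Xu and Hu (\textit{Bernoulli} \textbf{19} (2013) 1776--1789) compared, in the usual stochastic order, linear combinations of independent, nonnegative, likelihood ratio ordered random variables $X_i$ with suitably sorted weights. They assume that each $\psi^{-1}(X_i)$ has a log-concave density and that the weights, transformed by $\phi^{-1}$, are ordered by majorization or by the appropriate weak majorization. Here $\phi$ and $\psi$ are nonnegative, strictly monotone $C^2$ functions whose product $\phi(u)\psi(y)$ is jointly convex or jointly concave. We give one short, self-contained proof of all cases of their result, without Pr\'ekopa's theorem. Once the sum of two transformed variables is fixed, the two events to be compared are intervals, and one of them contains a translate of the other that carries at least as much mass.
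\end{abstract}

\section{Introduction}

The distribution of a weighted sum of independent nonnegative random variables, such as the lifetime of a standby system or the total claim in a portfolio, is seldom available in closed form. It is therefore useful to know how this distribution responds when the weights are made more nearly equal.

Let $X_1,\ldots,X_n$ be nonnegative, independent and identically distributed (i.i.d.), let the weights be positive, and let $p^{-1}+q^{-1}=1$. When $0<p<1$ and $X_i^p$ has a log-concave density, Karlin and Rinott \cite{KR} obtained
\begin{equation}\label{eq:KR}
(a_1^q,\ldots,a_n^q)\succeq_{\mathrm m}(b_1^q,\ldots,b_n^q)
\quad\Longrightarrow\quad
\sum_{i=1}^n a_iX_i\ge_\st\sum_{i=1}^n b_iX_i
\end{equation}
(the orders are defined in Section~\ref{s2}). Yu \cite{Yu} showed that the conclusion is reversed for $p>1$. He also proved \eqref{eq:KR} with logarithms in place of both powers, and Xu and Hu \cite{XH} carried that version over to likelihood ratio ordered variables.

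Pan, Xu and Hu \cite{PXH} found a common generalization. Let $\phi$ and $\psi$ be nonnegative, strictly monotone $C^2$ functions such that
\begin{equation}\label{eq:H}
\phi''(u)\psi''(y)\phi(u)\psi(y)\ge[\phi'(u)\psi'(y)]^2\qquad\text{for all }u,y.
\end{equation}
Let $X_1\ge_\lr\cdots\ge_\lr X_n$ be independent, and let each $\psi^{-1}(X_i)$ have a log-concave density. Their main result is that $\phi^{-1}(\mathbf a)\succeq_{\mathrm m}\phi^{-1}(\mathbf b)$ implies
\begin{align}
\sum_{i=1}^n a_{(n-i+1)}X_i&\ge_\st\sum_{i=1}^n b_{(n-i+1)}X_i &&\text{if }\phi''\ge0,\label{eq:convex}\\
\sum_{i=1}^n a_{(i)}X_i&\le_\st\sum_{i=1}^n b_{(i)}X_i &&\text{if }\phi''\le0,\label{eq:concave}
\end{align}
and that a suitable weak majorization suffices in each case. For related results on dependent variables, see \cite{MPH,PYK}.

The proof in \cite{PXH}, like those in \cite{KR} and the first one in \cite{Yu}, rests on Pr\'ekopa's theorem \cite{Pre} that marginals of log-concave functions are log-concave. It also calls on a bivariate characterization of the likelihood ratio order \cite{SY} and on two structural results about majorization from \cite{MOA}. A second method, used by Yu \cite{Yu} following Proschan \cite{Pro}, is to differentiate the distribution function with respect to the weights. Yu applies it to i.i.d.\ variables for the logarithm and for powers $p>1$. The power case requires an implicit change of variables and a Jacobian estimate. (It also allows a weaker assumption on the density, which is not part of the theorem considered here.)

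In this paper we prove \eqref{eq:convex} and \eqref{eq:concave}, with their weak majorization versions, by sliding an interval along a line. None of the tools just listed is assumed, and a single argument covers convex and concave, increasing and decreasing transforms. Section~\ref{s2} contains the sliding lemma, Section~\ref{s3} treats two variables, and Section~\ref{s4} completes the proof by induction.

Several ingredients have a history. The use of the joint convexity of $\phi(u)\psi(y)$ comes from \cite{KR,Yu,PXH}. Working on lines where two coordinates have a fixed sum is a classical technique for Schur-concave densities; see Marshall and Olkin \cite{MO}. Dalal and Fortini \cite{DF} condition on $X_1^2+X_2^2$ in a related problem (see \cite[Section~12]{Arn}), and Yu's change of variables pairs points with equal values of $x_1^p+x_2^p$. Averaging a convex set with its reflection is the device of Anderson \cite{And}, and the induction adapts the transfer argument of \cite[Section~2.19]{HLP}. Our contribution is to combine these ideas so that the whole theorem reduces to a comparison of two intervals of equal length.

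\section{Preliminaries}\label{s2}

Throughout, ``increasing'' means nondecreasing, and functions act on vectors componentwise. We write $x_{(1)}\le\cdots\le x_{(n)}$ for the ordered components of $\mathbf x\in\R^n$.

\begin{definition}
For random variables $X$ and $Y$, we write
\begin{itemize}
\item $X\ge_\st Y$ (usual stochastic order) if $\mathsf P(X\le t)\le\mathsf P(Y\le t)$ for all $t$;
\item $X\ge_\lr Y$ (likelihood ratio order) if they have densities $f$ and $g$ with $f/g$ increasing, that is,
\begin{equation}\label{eq:lr}
f(y)g(y')\ge f(y')g(y)\qquad\text{for almost all pairs }y\ge y'.
\end{equation}
\end{itemize}
\end{definition}

Both orders are transitive; see \cite{SS} for background.

\begin{definition}
For $\mathbf u,\mathbf v\in\R^n$, we write
\begin{itemize}
\item $\mathbf u\succeq_{\mathrm w}\mathbf v$ (weak submajorization) if $\sum_{i\ge l}u_{(i)}\ge\sum_{i\ge l}v_{(i)}$ for $l=1,\ldots,n$;
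\item $\mathbf u\succeq^{\mathrm w}\mathbf v$ (weak supmajorization) if $-\mathbf u\succeq_{\mathrm w}-\mathbf v$;
\item $\mathbf u\succeq_{\mathrm m}\mathbf v$ (majorization) if both relations hold.
\end{itemize}
\end{definition}

A function $w\colon\R\to[0,\infty)$ is log-concave if $w(\lambda x+(1-\lambda)y)\ge w(x)^\lambda w(y)^{1-\lambda}$ for all $x,y$ and $0<\lambda<1$. Such a function is locally bounded, and between $x$ and $y$ it is at least $\min\{w(x),w(y)\}$. The following lemma says when an interval gains mass as its midpoint moves up to the origin. For even $w$, it is a one-dimensional instance of Anderson's inequality \cite{And}.

\begin{lemma}\label{le:slide}
Let $w$ be log-concave, with $w(z)\ge w(-z)$ for almost all $z\ge0$. Then, for each $r\ge0$, the function $W(x)=\int_{x-r}^{x+r}w(z)\,dz$ is increasing on $(-\infty,0]$.
\end{lemma}

\begin{proof}
If $x\le0$, then $x+r$ lies between $x-r$ and $r-x$. Hence, for almost all $x\le 0$,
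\begin{equation}\label{eq:ends}
w(x+r)\ge\min\{w(x-r),w(r-x)\}=w(x-r).
\end{equation}
Now use $W(x_2)-W(x_1)=\int_{x_1}^{x_2}[w(x+r)-w(x-r)]\,dx$.
\end{proof}

\section{Two random variables}\label{s3}

From now on, $I$ and $J$ are nondegenerate intervals of $\R$. The function $\alpha$ below may be negative; it will be $\phi$ in the convex case and $-\phi$ in the concave case.

\begin{lemma}\label{le:two}
Let $\alpha\colon I\to\R$ and $\psi\colon J\to[0,\infty)$ be continuous and increasing, with $\alpha(u)\psi(y)$ convex on $I\times J$. Let $Y_1\ge_\lr Y_2$ be independent $J$-valued random variables with log-concave densities $f_1,f_2$. If $u_1\ge v_1\ge v_2\ge u_2$ are points of $I$ and $u_1+u_2=v_1+v_2$, then
\[
\alpha(u_1)\psi(Y_1)+\alpha(u_2)\psi(Y_2)\ge_\st\alpha(v_1)\psi(Y_1)+\alpha(v_2)\psi(Y_2).
\]
\end{lemma}

\begin{proof}
Write $(u_1,u_2)=(c+d,c-d)$ and $(v_1,v_2)=(c+\theta d,c-\theta d)$, where $d\ge0$ and $0\le\theta\le1$. Use coordinates $(y_1,y_2)=(s+z,s-z)$ for the values of $(Y_1,Y_2)$. By \eqref{eq:lr}, for almost every $s$ the log-concave function
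\[
w(z)=f_1(s+z)f_2(s-z)
\]
satisfies the hypothesis of Lemma~\ref{le:slide}. Fix such an $s$, a level $t\in\R$ and a cutoff $N>0$. For $|x|\le1$ and $z$ in the symmetric interval $L=\{z: s\pm z\in J,\ |z|\le N\}$, put
\[
G(x,z)=\alpha(c+xd)\psi(s+z)+\alpha(c-xd)\psi(s-z),\qquad K_x=\{z\in L:G(x,z)\le t\}.
\]
It is enough to show that
\begin{equation}\label{eq:goal}
\int_{K_1}w(z)\,dz\le\int_{K_\theta}w(z)\,dz.
\end{equation}
Indeed, letting $N\to\infty$ and integrating against $2\,ds$ turns the two sides into the distribution functions of the two sums at $t$. We may assume that $K_1$ is nonempty.

The function $G$ is jointly convex, so $K_1$ is a bounded interval. Call its endpoints $m-r$ and $m+r$, with $r\ge 0$. For $z\ge0$ in $L$,
\[
G(1,z)-G(1,-z)=[\alpha(u_1)-\alpha(u_2)]\,[\psi(s+z)-\psi(s-z)]\ge0.
\]
Thus $K_1$ contains the negative of each of its positive points, which forces $m\le0$.

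Since $G(-1,-z)=G(1,z)$, we have $K_{-1}=-K_1$, an interval with endpoints $-m\pm r$. By the convexity of $G$,
\begin{equation}\label{eq:incl}
K_\theta\supseteq\frac{1+\theta}{2}K_1+\frac{1-\theta}{2}K_{-1},
\end{equation}
and the right-hand side is an interval with endpoints $\theta m\pm r$. As $m\le\theta m\le0$, Lemma~\ref{le:slide} gives
\[
\int_{K_1}w(z)\,dz=W(m)\le W(\theta m)\le\int_{K_\theta}w(z)\,dz.\qedhere
\]
\end{proof}

\section{Several random variables}\label{s4}

We can now prove the main result. With $I=J=\R_+$, parts (i) and (ii) are Theorems 4.5 and 4.6 of \cite{PXH}, including their assertions on weak majorization.

\begin{theorem}[\cite{PXH}]\label{th:main}
Let $\phi\colon I\to[0,\infty)$ and $\psi\colon J\to[0,\infty)$ be strictly monotone $C^2$ functions satisfying \eqref{eq:H}. Let $X_1\ge_\lr\cdots\ge_\lr X_n$ be independent random variables with values in $\psi(J)$, such that each $Y_i=\psi^{-1}(X_i)$ has a log-concave density. Let $\mathbf a,\mathbf b\in\phi(I)^n$.
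\begin{enumerate}
\item[\rm(i)] Suppose that $\phi''\ge0$. Then \eqref{eq:convex} holds if $\phi$ is increasing and $\phi^{-1}(\mathbf a)\succeq_{\mathrm w}\phi^{-1}(\mathbf b)$, or if $\phi$ is decreasing and $\phi^{-1}(\mathbf a)\succeq^{\mathrm w}\phi^{-1}(\mathbf b)$.
\item[\rm(ii)] Suppose that $\phi''\le0$. Then \eqref{eq:concave} holds if $\phi$ is decreasing and $\phi^{-1}(\mathbf a)\succeq_{\mathrm w}\phi^{-1}(\mathbf b)$, or if $\phi$ is increasing and $\phi^{-1}(\mathbf a)\succeq^{\mathrm w}\phi^{-1}(\mathbf b)$.
\end{enumerate}
In particular, $\phi^{-1}(\mathbf a)\succeq_{\mathrm m}\phi^{-1}(\mathbf b)$ suffices in both parts.
\end{theorem}

\begin{proof}
\emph{Step 1: choice of signs.} Replacing $\psi(y)$ by $\psi(-y)$ on $-J$ changes $Y_i$ to $-Y_i$ and preserves all hypotheses. Replacing $\phi(u)$ by $\phi(-u)$ on $-I$ preserves \eqref{eq:H} and the sign of $\phi''$, and it interchanges the two alternatives within each part. Neither replacement affects the conclusions. So we may assume that $\psi$ is increasing and that the first alternative holds. If $g_i$ is the density of $X_i$, then $Y_i$ has density $g_i(\psi(y))\psi'(y)$, and hence $Y_1\ge_\lr\cdots\ge_\lr Y_n$.

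Put $\alpha=\phi$ in (i) and $\alpha=-\phi$ in (ii). Then $\alpha$ is increasing and $\alpha''\ge0$. By \eqref{eq:H}, the Hessian
\[
\begin{pmatrix}\alpha''(u)\psi(y)&\alpha'(u)\psi'(y)\\ \alpha'(u)\psi'(y)&\alpha(u)\psi''(y)\end{pmatrix}
\]
has a nonnegative determinant, and its diagonal entries are positive wherever $\alpha'(u)\psi'(y)\ne0$. Such points are dense by strict monotonicity. By continuity the Hessian is positive semidefinite everywhere, so $\alpha(u)\psi(y)$ is convex.

Let $\mathbf u$ and $\mathbf v$ be the decreasing rearrangements of $\phi^{-1}(\mathbf a)$ and $\phi^{-1}(\mathbf b)$. The hypothesis on the weights reads
\begin{equation}\label{eq:partial}
u_1+\cdots+u_l\ge v_1+\cdots+v_l,\qquad l=1,\ldots,n.
\end{equation}
Set $T(\mathbf u)=\sum_i\alpha(u_i)\psi(Y_i)$. This equals $\sum_i a_{(n-i+1)}X_i$ in (i) and $-\sum_i a_{(i)}X_i$ in (ii), and similarly for $T(\mathbf v)$. Both conclusions therefore say that $T(\mathbf u)\ge_\st T(\mathbf v)$.

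\emph{Step 2: induction.} Keep $\mathbf v$ fixed. We prove $T(\mathbf u)\ge_\st T(\mathbf v)$ for every $\mathbf u\in I^n$ satisfying \eqref{eq:partial}, sorted or not, by induction on the number of indices with $u_i\ne v_i$.

If $u_i\ge v_i$ for all $i$, then $T(\mathbf u)\ge T(\mathbf v)$ pointwise, because $\psi\ge0$. Otherwise, let $k$ be the first index with $u_k<v_k$. By \eqref{eq:partial}, some $j<k$ has $u_j>v_j$. Form $\mathbf u'$ by moving the amount $\min\{u_j-v_j,\,v_k-u_k\}$ from coordinate $j$ to coordinate $k$. Then
\[
u_j>u_j'\ge v_j\ge v_k\ge u_k'>u_k.
\]
Applying Lemma~\ref{le:two} to $Y_j\ge_\lr Y_k$, conditionally on the other variables, gives $T(\mathbf u)\ge_\st T(\mathbf u')$.

The vector $\mathbf u'$ still satisfies \eqref{eq:partial}: for $l<k$ the inequality holds term by term, and for $l\ge k$ the partial sum has not changed. Moreover, $\mathbf u'$ differs from $\mathbf v$ in fewer coordinates than $\mathbf u$ does. Hence $T(\mathbf u')\ge_\st T(\mathbf v)$ by the induction hypothesis, and the theorem follows.
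\end{proof}

Identically distributed variables satisfy \eqref{eq:lr} with equality, and for i.i.d.\ variables the order of the weights is irrelevant. This gives Theorems 3.1 and 3.2 of \cite{PXH}.

\begin{corollary}[\cite{PXH}]
If the $X_i$ in Theorem~\ref{th:main} are i.i.d., then $\sum_i a_iX_i\ge_\st\sum_i b_iX_i$ under the assumptions of {\rm(i)}, and $\sum_i a_iX_i\le_\st\sum_i b_iX_i$ under those of {\rm(ii)}.
\end{corollary}

\begin{remark}
The following choices give equality in \eqref{eq:H} and yield the earlier results quoted in the Introduction.
\begin{itemize}
\item For $\phi=\psi=\exp$ on $\R$, part (i) gives the logarithmic inequalities of \cite{Yu,XH}.
\item For $\phi(u)=u^{1/q}$ and $\psi(y)=y^{1/p}$ on $(0,\infty)$, with $p^{-1}+q^{-1}=1$, part (i) applies if $p<0$ or $0<p<1$, and part (ii) applies if $p>1$. When $q>0$, zero weights are covered by adding $\varepsilon$ to every $a_i^q$ and $b_i^q$ and letting $\varepsilon\downarrow0$.
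\end{itemize}
\end{remark}

\begin{remark}
The observation behind \eqref{eq:ends} also underlies Lemma 4.1 of \cite{PXH}. There it is applied to the probability $\mathsf P(T(\mathbf u)\le t)$, whose log-concavity in $\mathbf u$ must first be obtained from Pr\'ekopa's theorem. Here it is applied to the density, which is log-concave by assumption.

In fact, the proof uses the law of $(Y_1,\ldots,Y_n)$ only through \eqref{eq:ends}. Suppose instead that the $Y_i$ are possibly dependent and have a Schur-concave joint density $f$, meaning that $f(\mathbf y)\le f(\mathbf y')$ whenever $\mathbf y\succeq_{\mathrm m}\mathbf y'$. This property is preserved by $\mathbf y\mapsto-\mathbf y$. In Step 2, fix the coordinates other than $j,k$, absorb their contribution into $t$, and let $w(z)$ be the value of $f$ at $(y_j,y_k)=(s+z,s-z)$. Then $w$ is even and decreasing in $|z|$, and it is integrable on almost every such line. So \eqref{eq:ends} and \eqref{eq:goal} hold, and the conclusions of Theorem~\ref{th:main} follow with no log-concavity assumption.
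\end{remark}

We close with a case in which every object in the proof is explicit.

\begin{example}
Let $X_1,X_2$ be independent gamma variables with unit scale and shapes $\beta_1\ge\beta_2>0$, and take $\alpha=\psi=\exp$ on $\R$. In the proof of Lemma~\ref{le:two},
\[
w(z)\propto\exp\{(\beta_1-\beta_2)z-2e^s\cosh z\},\qquad G(x,z)=2e^{c+s}\cosh(z+xd).
\]
Without the cutoff, the sets $K_x$ are either all empty or are intervals of a common length with midpoints $-xd$. Thus \eqref{eq:incl} is an equality. Bringing the two weights closer together, with their product fixed, moves this interval rigidly towards the origin, and its mass under $w$ increases.
\end{example}

\begin{thebibliography}{99}

\bibitem{And} Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \textit{Proc. Amer. Math. Soc.} \textbf{6} 170--176.

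\bibitem{Arn} Arnold, B.C. (2007). Majorization: Here, there and everywhere. \textit{Statist. Sci.} \textbf{22} 407--413.

\bibitem{DF} Dalal, S.R. and Fortini, P. (1982). An inequality comparing sums and maxima with application to Behrens--Fisher type problem. \textit{Ann. Statist.} \textbf{10} 297--301.

\bibitem{HLP} Hardy, G.H., Littlewood, J.E. and P\'olya, G. (1934). \textit{Inequalities}. Cambridge: Cambridge Univ. Press.

\bibitem{KR} Karlin, S. and Rinott, Y. (1983). Comparison of measures, multivariate majorization, and applications to statistics. In \textit{Studies in Econometrics, Time Series, and Multivariate Statistics} 465--489. New York: Academic Press.

\bibitem{MPH} Mao, T., Pan, X. and Hu, T. (2013). On orderings between weighted sums of random variables. \textit{Probab. Engrg. Inform. Sci.} \textbf{27} 85--97.

\bibitem{MO} Marshall, A.W. and Olkin, I. (1974). Majorization in multivariate distributions. \textit{Ann. Statist.} \textbf{2} 1189--1200.

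\bibitem{MOA} Marshall, A.W., Olkin, I. and Arnold, B.C. (2011). \textit{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. New York: Springer.

\bibitem{PXH} Pan, X., Xu, M. and Hu, T. (2013). Some inequalities of linear combinations of independent random variables: II. \textit{Bernoulli} \textbf{19} 1776--1789. arXiv:1312.2799.

\bibitem{PYK} Pan, X., Yuan, M. and Kochar, S.C. (2015). Stochastic comparisons of weighted sums of arrangement increasing random variables. \textit{Statist. Probab. Lett.} \textbf{102} 42--50.

\bibitem{Pre} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \textit{Acta Sci. Math. (Szeged)} \textbf{34} 335--343.

\bibitem{Pro} Proschan, F. (1965). Peakedness of distributions of convex combinations. \textit{Ann. Math. Statist.} \textbf{36} 1703--1706.

\bibitem{SS} Shaked, M. and Shanthikumar, J.G. (2007). \textit{Stochastic Orders}. New York: Springer.

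\bibitem{SY} Shanthikumar, J.G. and Yao, D.D. (1991). Bivariate characterization of some stochastic order relations. \textit{Adv. in Appl. Probab.} \textbf{23} 642--659.

\bibitem{XH} Xu, M. and Hu, T. (2011). Some inequalities of linear combinations of independent random variables. I. \textit{J. Appl. Probab.} \textbf{48} 1179--1188.

\bibitem{Yu} Yu, Y. (2011). Some stochastic inequalities for weighted sums. \textit{Bernoulli} \textbf{17} 1044--1053. arXiv:0910.0544.

\end{thebibliography}

\end{document}
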